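# EFFICIENT APPROXIMATION SCHEMES FOR FRACTIONAL LOCATION PROBLEMS ON MINOR-FREE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**—With nonnegative profits, a single facility maximizes the profitability index of an uncapacitated location problem. This fails once there is an initial investment. We study the resulting problem when the network excludes a fixed minor, as planar networks do, and the profit of each client is a nonnegative, nonincreasing function of distance. For arbitrary positive fixed costs we find a $(1-\varepsilon)$-optimal solution deterministically in time $2^{2^{\mathcal O(1/\varepsilon^2)}}n^{\mathcal O(1)}$. The same holds for the fractional two-echelon problem when the profits of each facility have this form. It also holds for maximizing such profits within an exact budget, which includes budgeted maximum coverage by disks. By contrast, the net profit criterion has no efficient approximation scheme on planar networks unless FPT = W[1].

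*Key words:* discrete location, fractional programming, approximation schemes, minor-free graphs.

## 1. INTRODUCTION

A firm choosing sites for its facilities can judge a plan by its net profit, which is revenue minus investment, or by its profitability index, which is revenue divided by investment. Barros *et al.* (1997) found that the second criterion can be much easier. With nonnegative profits, the uncapacitated problem has a plan of maximum index that opens one facility, and the two-echelon problem splits into one-level problems. They also showed that one facility no longer suffices when there is an initial investment. The subproblems of the two-echelon model are exactly of this kind, so their analysis leaves both models without an efficient algorithm.

We show that the advantage of the ratio survives in these models when they have a spatial structure. Suppose that clients and sites lie on a network excluding a fixed minor, or in the Euclidean plane, and that each client's profit is nonnegative and nonincreasing in distance. The decay may be discontinuous and may differ between clients, and the fixed costs are arbitrary. We obtain *efficient approximation schemes*, that is, $(1-\varepsilon)$-approximations whose running time is a function of $\varepsilon$ times a fixed polynomial, for the following problems:

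- maximizing the index with an initial investment (Theorem 4.1);
- maximizing revenue without exceeding a budget (Theorem 4.3);
- maximizing the two-echelon index, when the assumption holds for the depots of each facility (Theorem 5.1).

Under standard complexity assumptions, the first scheme cannot be made fully polynomial or extended to all networks, and the net profit has no efficient scheme even on planar networks (Proposition 4.4).

The closest earlier work concerns coverage under a budget. For general set systems the best possible ratio is $1-1/e$ (Feige, 1998; Khuller *et al.*, 1999). For disks and for balls in planar graphs, with arbitrary costs, Bhore *et al.* (2026) recently obtained $1-1/e+\Omega(1)$. For equal costs, Chaplick *et al.* (2018) gave a local search scheme whose exponent grows with $1/\varepsilon$, and Badanidiyuru *et al.* (2012) gave a scheme that is exponential in the number of chosen sets. We know of no earlier efficient scheme for these coverage problems, even with equal costs. For the different objective of minimizing fixed plus transportation costs, approximation schemes were given by Cohen-Addad *et al.* (2019a) for equal fixed costs on minor-free networks, and by Cohen-Addad *et al.* (2019b) for arbitrary fixed costs on planar networks.

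Our algorithm first shrinks the list of sites until their total cost exceeds the target revenue by only a polylogarithmic factor. It then runs a dynamic program over widely separated levels of cost, in which a group of cheap sites needs to remember only a constant number of expensive ones. Each level is handled by a nested local search. Shrinking the list and then cutting a Voronoi graph follows Cohen-Addad *et al.* (2019c), whose reduction uses equal costs and approximates distances; neither is available here. The analysis of local search by separators is due to Mustafa and Ray (2010) and Chan and Har-Peled (2012), and its use with Voronoi graphs to Cohen-Addad *et al.* (2019a).

Section 2 collects the properties of minor-free networks that we need. Section 3 treats the parametric problem and contains the main argument. The one-level and two-level models follow in Sections 4 and 5.

We write $\vartheta(P)$ for the optimal value of a problem $(P)$ and $n$ for the input length. Logarithms have base 2. The excluded minor is $K_h$, with $h\ge3$ fixed. The letter $C$ and the notation $\mathcal O(\cdot)$ stand for constants depending only on $h$. We assume that $1/\varepsilon$ is an integer of at least 10, and put
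$$\ell=\max\{\lceil\log n\rceil,\;2^{\kappa/\varepsilon^2}\},$$
where $\kappa=\kappa(h)$ is a sufficiently large integer. *Efficiently* will mean deterministically in time $2^{\mathcal O(\ell)}$, which is at most $2^{2^{\mathcal O(1/\varepsilon^2)}}n^{\mathcal O(1)}$.

## 2. LOCATION ON MINOR-FREE NETWORKS

Let $I$ be a set of $m$ clients and $J$ a set of $p$ sites. Opening site $j$ costs $f_j>0$, and serving client $i$ from it earns $c_{ij}\ge0$. Clients and sites lie at vertices of a given connected graph $G$ with positive rational edge lengths and no $K_h$ minor. The profits are *monotone* if
$$\operatorname{dist}(i,j)\le\operatorname{dist}(i,j')\ \Longrightarrow\ c_{ij}\ge c_{ij'}.\tag{1}$$
These assumptions hold throughout Sections 2 and 3.

Condition (1) covers $c_{ij}=\varphi_i(\operatorname{dist}(i,j)+a_j)$ with $\varphi_i$ nonincreasing and production costs $a_j\ge0$: move site $j$ to the end of a new pendant edge of length $1+a_j$. The same device lets us assume that the sites occupy distinct vertices.

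It also covers such profits for rational points in the Euclidean plane. As in Marx and Pilipczuk (2015), draw all segments from clients to sites and turn their crossings into vertices. Rounding the lengths to polynomially many bits preserves the strict inequalities between the numbers $\operatorname{dist}(i,j)+a_j$, which is all that (1) requires. Step functions $\varphi_i$ give coverage by disks of arbitrary radii.

For $S,X\subseteq J$ put
$$f(S)=\sum_{j\in S}f_j,\qquad r(S)=\sum_{i\in I}\max_{j\in S}c_{ij},\qquad r(S\mid X)=r(S\cup X)-r(X),$$
with $r(\emptyset)=0$. The function $r(\cdot\mid X)$ is again the revenue of monotone profits, namely $(c_{ij}-\max_{x\in X}c_{ix})^+$.

Let $W$ be a nonempty set of vertices. Every vertex $v$ of $G$ orders $W$ by distance from $v$, with ties broken by one fixed numbering. The *cell* of $u\in W$ consists of the vertices that put $u$ first. The *Voronoi graph* $D(W)$ joins two members of $W$ when an edge of $G$ joins their cells.

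**Lemma 2.1.**

*(a) $D(W)$ is a connected minor of $G$.*

*(b) $D(W\setminus\{u\})$ arises from $D(W)-u$ by adding edges, possibly none, between neighbours of $u$.*

*(c) In the order of any vertex $v$, every member of $W$ except the first has an earlier neighbour in $D(W)$.*

*Proof.* Let $v'$ lie on a shortest path from $v$ to $u$. By the triangle inequality, if $u'$ precedes $u$ in the order of $v'$, then it does so in the order of $v$. Hence cells are connected, which gives (a). For (c), walk from $u$ towards $v$ on a shortest path and take for $v'$ the first vertex outside the cell of $u$.

Deleting $u$ reassigns only the vertices of its cell. If $u'$ receives one of them, its new cell is connected and lies in the union of the old cells of $u$ and $u'$, so $u'$ was a neighbour of $u$. Old edges survive, and each new edge comes from an edge of $G$ with an end in the old cell of $u$. This proves (b). □

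By (b), if disjoint sets $A,B\subseteq W$ are joined by no edge, then deleting members of $B$ does not change the edges incident with $A$.

For disjoint $X,U\subseteq J$, the *blocks of $U$ relative to $X$* are the vertex sets of the components of $D(X\cup U)-X$. For a block $K$, let $\partial K\subseteq X$ be its set of neighbours.

**Lemma 2.2.**

*(a) For $S\subseteq U$ we have $r(S\mid X)=\sum_K r(S\cap K\mid X)$, summed over the blocks.*

*(b) If $\partial K\subseteq X'\subseteq X$, then $K$ is a block of $U$ relative to $X'$, and $r(S\mid X')=r(S\mid X)$ for $S\subseteq K$.*

*(c) If $X'\supseteq X$ and $U'\subseteq U\setminus X'$, then every block of $U'$ relative to $X'$ lies in a block of $U$ relative to $X$.*

*Proof.* If $X=\emptyset$ there is at most one block and nothing to prove. Otherwise fix a client $i$, and let $x$ be the first site of $X$ in its order. Only the sites of $U$ preceding $x$ can raise its profit. By Lemma 2.1(c) they lie in a single block $K_i$, if there are any. This gives (a).

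The first claim of (b) follows from Lemma 2.1(b). For the second, suppose that $K=K_i$. Then $x$ has an earlier neighbour, so $x\in\partial K\subseteq X'$, and client $i$ contributes equally to both sides. In every other case, a sequence of earlier neighbours starting at $u\in K$ must leave $K$. Thus $u$ is preceded by a site of $\partial K$, and $i$ contributes zero to both sides.

For (c), two sites of $U'$ adjacent in $D(X'\cup U')$ are adjacent in $D(X\cup U')$. This graph arises from $D(X\cup U)$ by deleting sites of $U$, which never creates an edge between different blocks. □

We use three published facts about $K_h$-minor-free graphs. They have at most $C$ edges per vertex (Mader, 1967). For every $k$, their vertices can be partitioned in polynomial time into $k+1$ sets, any $k$ of which induce a graph of treewidth at most $Ck$ (Demaine *et al.*, 2005). Finally, a tree decomposition whose width is within a factor $C$ of the optimum can be found for them in polynomial time (Feige *et al.*, 2008).

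**Lemma 2.3.** *Let $\Gamma$ have no $K_h$ minor.*

*(a) Let $\Delta$ be a vertex set and $\mathcal B$ a family of disjoint connected vertex sets outside $\Delta$. There is a $K_h$-minor-free graph $\Gamma'\supseteq\Gamma[\Delta]$ on $\Delta$ such that, for all but $C|\Delta|$ members of $\mathcal B$, the neighbours in $\Delta$ form a clique of $\Gamma'$ of size at most $h-2$.*

*(b) Let the vertices have positive costs of at most $\bar f$, with sum $w$. They can be partitioned into $X,A,B$, with no edge between $A$ and $B$, so that $f(A),f(B)\le2w/3$ and $f(X)\le C\sqrt{\bar fw}$.*

*(c) For such costs and $\rho\ge1$, one can find in polynomial time a set $X$ with $f(X)\le Cw/\sqrt\rho$ such that each component of $\Gamma-X$ costs at most $\rho\bar f$.*

*Proof.* (a) Start with $\Gamma'=\Gamma[\Delta]$. While an unused member of $\mathcal B$ has two neighbours in $\Delta$ that are not adjacent in $\Gamma'$, use it to join them. The result is a minor of $\Gamma$, so at most $C|\Delta|$ members are used. The neighbours of an unused member form a clique, and together with that member they form a complete minor.

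(b) If $w<\bar f$, put every vertex in $X$. Otherwise take the partition above with $k=\lceil\sqrt{w/\bar f}\rceil$ and delete its cheapest set. In a tree decomposition of the rest, delete a bag whose removal leaves components of cost at most $w/2$. The deleted cost is at most $w/k+Ck\bar f$. Group the components into $A$ and $B$.

(c) Apply (b) repeatedly to parts of cost $w'>\rho\bar f$. Each application deletes at most $C\sqrt{\bar f/w'}$ per unit of cost. Along nested parts these rates form a geometric series with sum $\mathcal O(1/\sqrt\rho)$. □

Revenue can be viewed as a measure. Let $E_j=\{(i,t):i\in I,\ 0\le t<c_{ij}\}$ and $E(S)=\bigcup_{j\in S}E_j$, and let $\mu$ denote total length. Then $r(S)=\mu(E(S))$.

The next lemma is a weak form of the shallow packing lemma (Dutta *et al.*, 2016). Its counting step follows Clarkson and Shor (1989) and Aronov *et al.* (2021); see Browne and Chang (2026) for planar graphs.

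**Lemma 2.4.** *Let $\Omega\subseteq E(J)$ be measurable and let $\sigma>0$. Suppose that $r(\{j\})\le\ell\sigma$ for all $j\in W$, and that $\mu((E_j\triangle E_{j'})\cap\Omega)>\varepsilon\sigma$ for all distinct $j,j'\in W$. Then $|W|\le2+\ell^{\mathcal O(1)}\mu(\Omega)/\sigma$.*

*Proof.* For finite $Y\subseteq E(J)$, call the sets $E_j\cap Y$ *traces*. We first show that for an integer $s\ge2$ there are at most $1+|Y|(Cs)^{h-1}$ distinct traces of size at most $s$.

By (1), the sites $j$ whose sets contain $y=(i,t)$ are those within some distance $\rho_y$ of $i$. Choose $\rho>\max_y\rho_y$ and represent $y$ by a pendant vertex at distance $\rho-\rho_y$ from $i$. Then $y\in E_j$ exactly when $\operatorname{dist}(j,y)\le\rho$. By Lemma 2.1(c), a two-point trace on any $Y'\subseteq Y$ is an edge of $D(Y')$. So $Y'$ has at most $C|Y'|$ two-point traces, and no $h$ points are shattered.

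Join two points of $Y$ if they lie in a common trace of size at most $s$. Take $Y'\subseteq Y$ and keep each of its points with probability $1/s$. A joined pair in $Y'$ becomes a two-point trace with probability at least $1/(es^2)$, so $Y'$ contains at most $Cs|Y'|$ joined pairs. We can therefore order $Y$ so that each point is joined to at most $Cs$ later points. A nonempty trace of size at most $s$ consists of its first point and some of these later points. The bound now follows from the lemma of Sauer (1972): a family on $N$ points that shatters no $h$ points has at most $(N+1)^{h-1}$ members.

Now let $Y$ be a Poisson sample of $\Omega$ with intensity $\nu=4\ell/(\varepsilon\sigma)$, and let $s=32\ell^2/\varepsilon$. The probability that two sites of $W$ have the same trace is at most $\binom n2e^{-4\ell}\le1/8$. By Markov's inequality, more than half of their traces exceed size $s$ with probability at most $1/4$, and $|Y|>4\nu\mu(\Omega)$ with probability at most $1/4$. A sample avoiding these three events gives $|W|/2\le1+4\nu\mu(\Omega)(Cs)^{h-1}$. □

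## 3. THE PARAMETRIC PROBLEM

The parametric approach of Dinkelbach (1967) replaces a ratio by the objective $r(S)-\lambda f(S)$. We absorb $\lambda$ into the fixed costs and seek a set that does as well as any other, up to a fraction $\varepsilon$ of the other's revenue. The first step shortens the list of sites.

**Lemma 3.1.** *Let $R>0$, and let $J_0\subseteq J$ be divided into at most $\ell^2$ classes. Suppose that each class has a scale $\sigma\in(0,R]$ such that $r(\{j\})\le\ell\sigma$ for its sites. Write $\sigma(S)$ for the sum of the scales of the sites in $S$.*

*One can efficiently find $J'\subseteq J_0$ with $\sigma(J')\le\ell^{\mathcal O(1/\varepsilon)}R$ and the following property. For all $X\subseteq J$ and all $O\subseteq J_0$ with $\sigma(O)\le R$, some $O'\subseteq J'$ satisfies $|O'|\le|O|$, $f(O')\le f(O)$ and*
$$r(X\cup O')\ge(1-\varepsilon)\,r(X\cup O)-3\varepsilon R.$$

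*Proof.* Put $\Omega_0=\emptyset$ and perform rounds $t=0,\dots,1/\varepsilon-1$. In round $t$, measure the difference between two sites by $\mu((E_j\triangle E_{j'})\cap\Omega_t)$. In a class of scale $\sigma$, choose a maximal set of sites with pairwise differences above $\varepsilon\sigma$, and attach every site to a chosen site within $\varepsilon\sigma$ of it. This partitions the class into *groups*, inside which differences are at most $2\varepsilon\sigma$.

Make a list containing every group once and every whole class $\min\{p,\lfloor R/\sigma\rfloor\}$ times, and process its entries in turn. At each entry let $U$ be the union of $\Omega_t$ and the sets $E_j$ of the sites picked at earlier entries. For every multiple $\tau$ of $\varepsilon\sigma$ in $[0,\ell\sigma]$, pick a cheapest site of the entry with $\mu(E_j\setminus U)\ge\tau$, if there is one. Let $\Omega_{t+1}$ be the union of $\Omega_t$ and the sets of all sites picked in the round. The set $J'$ consists of the picks of all rounds.

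By Lemma 2.4, the picks of round $t$ have total scale at most $\ell^{\mathcal O(1)}(R+\mu(\Omega_t))$. Hence $\mu(\Omega_{t+1})\le\ell^{\mathcal O(1)}(R+\mu(\Omega_t))$, and the bound on $\sigma(J')$ follows.

Given $X$ and $O$, choose $t$ such that $\Omega_{t+1}\setminus\Omega_t$ contains at most a fraction $\varepsilon$ of $E(X\cup O)$. Give each $o\in O$ its own entry of round $t$ containing it, in such a way that every group meeting $O$ is used. This is possible because $\sigma(O)\le R$. Replace $o$ by the site $o'$ picked at that entry for the largest $\tau\le\mu(E_o\setminus U)$. Then $f_{o'}\le f_o$.

Since every group meeting $O$ contains a replacement, $E(O')$ covers $E(O)\cap\Omega_t$ up to measure $2\varepsilon R$. The sets $E_{o'}\setminus U$, each taken with the $U$ of its entry, are disjoint subsets of $\Omega_{t+1}\setminus\Omega_t$. Their total measure is at least $\mu(E(O)\setminus\Omega_{t+1})-\varepsilon R$. Therefore
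$$r(X\cup O')\ge\mu(E(X\cup O)\cap\Omega_t)+\mu(E(O)\setminus\Omega_{t+1})+\mu(E(X)\setminus\Omega_{t+1})-3\varepsilon R,$$
and the choice of $t$ completes the proof. □

The next lemma is a local search for unequal costs. Call a function $V$ on the subsets of $H\subseteq J$ *splittable* if the following holds for all distinct $S,O\subseteq H$. Let $w=f(S\triangle O)$, and let $\bar f$ be the largest cost in $S\triangle O$. Then $S\triangle O$ has a partition $X,A,B$ with $f(A),f(B)\le2w/3$ and $f(X)\le C\sqrt{\bar fw}$, such that $O_1=(S\cup X)\triangle A$ and $O_2=(S\cup X)\triangle B$ satisfy
$$V(O_1)+V(O_2)\ge V(S)+V(O)-f(X)-w/\ell.\tag{2}$$

**Lemma 3.2.** *Suppose that $f_j\ge1$ on $H$ and $f(H)\le\Lambda$, where $\ell\le\Lambda\le\ell^{\mathcal O(1/\varepsilon^2)}$. Let $V$ be splittable and efficiently computable, with $|V|\le\ell\Lambda$. One can efficiently find $F\subseteq H$ such that $V(F)\ge V(O)-\frac\varepsilon2f(O)$ for all $O\subseteq H$.*

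*Proof.* With $C$ as in the definition of splittable, put
$$q=\lceil\sqrt{\log\Lambda}\,\rceil,\qquad\xi=\varepsilon2^{-q-3},\qquad\theta_t=2\xi(2^t-1),\qquad b_0=(48C/\xi)^2,\qquad b=2^qb_0.$$
Since $\varepsilon^{-2}\le(\log\ell)/\kappa$ and $\kappa$ is large, we have $q\le(\log\ell)/12$, $b\le\ell^{1/3}$ and $3(\log\Lambda)/\ell\le\xi/2$. Let $H_0=\emptyset$ and $H_t=\{j\in H:f_j\le2^{qt}\}$ for $1\le t\le q$, so that $H_q=H$.

We consider objectives $U(F)=V(F)+\sum_{j\in F}z_j+\text{const}$ with $|z_j|\le f_j$. We shall define a procedure $\mathrm{Search}_t(U,S_0)$ that changes $S_0$ only inside $H_t$ and returns a set $S$ with
$$U(O)-U(S)\le\theta_tf(S\triangle O)\quad\text{whenever }S\triangle O\subseteq H_t.\tag{3}$$
Let $\mathrm{Improve}_t(U,S_0)$ run $\mathrm{Search}_t$ from $S_0$ on the objective $U(F)-\theta_tf(F\triangle S_0)$. Since $f(S\triangle O)\le f(S\triangle S_0)+f(S_0\triangle O)$, its output satisfies
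$$U(S)\ge U(O)-2\theta_tf(S_0\triangle O)\quad\text{whenever }S_0\triangle O\subseteq H_t.\tag{4}$$
As $2\theta_q\le\varepsilon/2$, the call $\mathrm{Improve}_q(V,\emptyset)$ proves the lemma. The penalties added in nested calls have total coefficient $\sum_t\theta_t\le1$, so every objective has the permitted form.

$\mathrm{Search}_0$ returns $S_0$. For $t\ge1$, $\mathrm{Search}_t$ starts with $S=S_0$ and calls $\mathrm{Improve}_{t-1}(U,S\triangle Y)$ for every $Y\subseteq H_t\setminus H_{t-1}$ with $|Y|\le b$. If some output has value at least $U(S)+\xi$, it replaces $S$ and the step is repeated. Otherwise $S$ is returned.

We prove (3) by induction on $t$. Suppose that some $O$ violates it. We first make the violating set close to $S$. Assume that $U(O)-U(S)>\theta w$, where $w=f(S\triangle O)>b_02^{qt}$ and initially $\theta=\theta_t$. Put $x=C\sqrt{2^{qt}/w}\le\xi/48$ and take $O_1,O_2$ from (2). Their indicator vectors add up to those of $S$, $O$ and $X$, so
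$$\sum_{k=1,2}\bigl(U(O_k)-U(S)\bigr)>(\theta-2x-1/\ell)\,w,\qquad\sum_{k=1,2}f(S\triangle O_k)\le(1+x)\,w.$$
Let $\theta'=\theta-3x-1/\ell$. Provided $0\le\theta'\le1$, one of the two sets satisfies $U(O_k)-U(S)>\theta'f(S\triangle O_k)$. It also satisfies $S\triangle O_k\subseteq S\triangle O$ and $f(S\triangle O_k)\le3w/4$.

Repeat this while $w>b_02^{qt}$. There are at most $3\log\Lambda$ steps. The values of $x$ grow geometrically and add up to at most $\xi/6$. Thus $\theta$ falls by at most $\xi$ in all, and the proviso always holds. We end with a set $O^*\ne S$ such that $f(S\triangle O^*)\le b_02^{qt}$ and
$$U(O^*)-U(S)>(\theta_t-\xi)f(S\triangle O^*)=(2\theta_{t-1}+\xi)f(S\triangle O^*).$$
The set $Y=(S\triangle O^*)\setminus H_{t-1}$ has at most $b$ elements. By (4) for $t-1$, its call returns a value above $U(S)+\xi$. This contradicts termination.

Each search makes $\mathcal O(\ell\Lambda/\xi)$ steps, with at most $(\Lambda+1)^b$ calls per step. The total number of calls is therefore $\Lambda^{\mathcal O(bq)}\le2^\ell$. □

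We can now treat instances whose sites have small total cost.

**Proposition 3.3.** *Suppose that $R/(\ell n)\le f_j\le R$ and $r(\{j\})\le\ell f_j$ for all $j$, and that $f(J)\le QR$, where $\ell^2\le Q\le\ell^{\mathcal O(1/\varepsilon)}$. One can efficiently find $S\subseteq J$ such that, for all $O\subseteq J$,*
$$r(S)-f(S)\ge(1-\varepsilon)r(O)-(1+\varepsilon)f(O)-\varepsilon R.$$

*Proof. Step 1: levels and blocks.* For $t\ge0$, let band $t$ consist of the sites with cost in $(RQ^{-7(t+1)},RQ^{-7t}]$. In the manner of Baker (1994), try each residue modulo $1/\varepsilon$, discard the bands with that residue, and keep the best result. Assigning each client to its best site in $O$ shows that, for some residue, $O$ loses revenue at most $\varepsilon r(O)$. We work from now on with the remaining sites.

The remaining bands form runs, which we call levels $1,\dots,L$, in order of decreasing cost. We have $L\le\ell$. The costs of level $k$ lie in an interval $(\underline f_k,\bar f_k]$, where $\bar f_k\le Q^{7/\varepsilon}\underline f_k$ and $\bar f_{k+1}\le Q^{-7}\underline f_k$.

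For each $k$, apply Lemma 2.3(c) with $\rho=Q^6$ to the Voronoi graph of levels $k,\dots,L$. Let $Z$ be the union of the separators. Then $f(Z)\le C\ell R/Q^2\le\varepsilon R$, and we open all of $Z$.

Let $J_k$ be the set of sites of levels $k,\dots,L$ outside $Z$, with $J_{L+1}=\emptyset$. For $N$ disjoint from $Z\cup J_k$, the *$k$-blocks of $N$* are the blocks of $J_k$ relative to $Z\cup N$. By Lemma 2.2(c),
$$\text{every $k$-block of every $N$ costs at most }Q^6\bar f_k.\tag{5}$$
Write $g_N(S)=r(S\mid Z\cup N)-f(S)$.

*Step 2: the dynamic program.* For $k=L,\dots,1$, every such $N$ with $|N|\le h-2$, and every $k$-block $K$ of $N$, we compute a set $P\subseteq K$ with
$$g_N(P)\ge g_N(O)-\varepsilon f(O)\quad\text{for all }O\subseteq K.\tag{6}$$
There are $n^{\mathcal O(1)}$ triples $(k,N,K)$. Let $\mathcal P_k$ consist of the sets computed for $k$, together with $J$ itself.

Fix $k,N,K$, and put $H=K\setminus J_{k+1}$ and $K'=K\cap J_{k+1}$. For $F\subseteq H$, Lemma 2.2(c) shows that each $(k+1)$-block of $N\cup F$ lies inside or outside $K'$. Those inside form a partition $\mathcal B(F)$ of $K'$, which is refined as $F$ grows. By (5), each of them costs at most $\underline f_k/Q$.

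Call $T\subseteq K'$ *admissible for $F$* if on each block of $\mathcal B(F)$ it coincides with some member of $\mathcal P_{k+1}$. Define
$$V(F)=\max\{g_N(F\cup T):T\text{ admissible for }F\}.$$
By Lemma 2.2(a), the maximum can be computed block by block. An admissible set remains admissible when $F$ grows, so
$$V(F\cup X)\ge V(F)-f(X\setminus F)\quad\text{for }X\subseteq H.\tag{7}$$

*Step 3: a lower bound on $V$.* We claim that for $O\subseteq K$ and $F=O\cap H$,
$$V(F)\ge g_N(O)-\varepsilon f(O\cap K')-\tfrac\varepsilon2f(F).\tag{8}$$
For $M\in\mathcal B(F)$, let $N_M$ be its set of neighbours in $N\cup F$. Suppose that $|N_M|\le h-2$. By Lemma 2.2(b), $M$ is a $(k+1)$-block of $N_M$, and $g_{N\cup F}=g_{N_M}$ on its subsets. So the set stored for $(k+1,N_M,M)$ is worse than $O\cap M$ by at most $\varepsilon f(O\cap M)$.

On every other block open all sites, losing at most $f(M)\le\underline f_k/Q$. There are no such blocks if $F=\emptyset$. Otherwise Lemma 2.3(a) bounds their number by $C(|F|+h)=\mathcal O(|F|)$. Their total loss is $\mathcal O(f(F)/Q)\le\frac\varepsilon2f(F)$, which proves (8).

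*Step 4: $V$ is splittable.* Let $S,O\subseteq H$ and $\Delta=S\triangle O$. Apply Lemma 2.3(a) to $\Delta$ and $\mathcal B(S\cup O)$ in the graph
$$D^*=D(Z\cup N\cup S\cup O\cup J_{k+1}).$$
Apply Lemma 2.3(b) to the resulting graph $\Gamma'$ to obtain a partition $X,A,B$ of $\Delta$. All but $C|\Delta|$ blocks have a clique of $\Gamma'$ as their neighbourhood in $\Delta$, and so are not adjacent to both $A$ and $B$.

Let $Y$ be the union of the blocks of $\mathcal B(\emptyset)$ that contain an exceptional block. Then $Y$ is a union of blocks of every $\mathcal B(F)$, and
$$2f(Y)\le2C|\Delta|\,\underline f_k/Q\le f(\Delta)/\ell.$$
Let $K_A$ be the union of the blocks of $\mathcal B(S\cup O)$ outside $Y$ that are adjacent to $A$, and put $K_B=K'\setminus(Y\cup K_A)$. No edge of $D^*$ joins $A\cup K_A$ to $B\cup K_B$.

Consider any $F$ with $(S\cap O)\cup X\subseteq F\subseteq S\cup O$. Its Voronoi graph arises from $D^*$ by deleting sites of $A\cup B$. By Lemma 2.1(b), deletions on one side do not change the edges incident with the other side. Hence $K_A$ and $K_B$ are unions of blocks of $\mathcal B(F)$. The blocks inside $K_A$ depend only on $F\cap A$, and those inside $K_B$ only on $F\cap B$.

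Let $T_S$ and $T_O$ attain $V(S\cup X)$ and $V(O\cup X)$. The set $O_1=(S\cup X)\triangle A$ agrees with $O$ on $A$ and with $S$ on $B$, and $O_2=(S\cup X)\triangle B$ does the reverse. Consequently
$$T_1=Y\cup(T_O\cap K_A)\cup(T_S\cap K_B),\qquad T_2=Y\cup(T_S\cap K_A)\cup(T_O\cap K_B)$$
are admissible for $O_1$ and $O_2$, respectively. Once $Z\cup N\cup(S\cap O)\cup X\cup Y$ is open, revenue is additive between $A\cup K_A$ and $B\cup K_B$, by Lemma 2.2(a) and (c). Therefore
$$\begin{aligned}V(O_1)+V(O_2)&\ge g_N(O_1\cup T_1)+g_N(O_2\cup T_2)\\&=g_N(S\cup X\cup T_S\cup Y)+g_N(O\cup X\cup T_O\cup Y)\\&\ge V(S\cup X)+V(O\cup X)-2f(Y).\end{aligned}$$
Since $f(X\setminus S)+f(X\setminus O)=f(X)$, inequality (7) now gives (2).

*Step 5: conclusion.* Divide costs and profits by $\underline f_k$ and take $\Lambda=Q^{6+7/\varepsilon}$. By (5), $f(K)\le\Lambda$ and hence $|V|\le\ell\Lambda$. Lemma 3.2 yields a set $F$, and we let $P=F\cup T$ with $T$ attaining $V(F)$. That lemma and (8) give (6).

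Finally, let $S$ be the union of $Z$ and the sets stored for the 1-blocks of $\emptyset$. By Lemma 2.2(a) and (6), $r(S)-f(S)\ge r(O)-(1+\varepsilon)f(O)-f(Z)$ for every set $O$ of remaining sites. □

**Theorem 3.4.** *For nonnegative monotone profits on a $K_h$-minor-free network and positive fixed costs, one can efficiently find $S\subseteq J$ such that*
$$r(S)-f(S)\ge(1-\varepsilon)\,r(O)-f(O)\quad\text{for all }O\subseteq J.$$

*Proof.* We return the best of several candidates, one of which is $\emptyset$. So we need only consider sets $O$ with $f(O)<r(O)$. Try all positive values $R=2^tr(\{j\})$ with $j\in J$ and $0\le t\le\lceil\log p\rceil$. One of them satisfies $r(O)\le R\le2r(O)$. Discard the sites costing more than $R$.

Starting from $X=\emptyset$, add to $X$ any site with $r(\{j\}\mid X)>f_j/\varepsilon$, for as long as one exists. If $f(X)>2\varepsilon R$ at the end, then $r(X)-f(X)\ge R$ and $X$ will do. Otherwise add to $X$ all sites costing less than $R/(\ell n)$, so that $f(X)\le3\varepsilon R$.

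Now use the revenue $r(\cdot\mid X)$ on $J\setminus X$. Give site $j$ the scale $\sigma=R2^{-t}$ for which $\sigma\le f_j<2\sigma$. Lemma 3.1 applies and yields $J'$ with $f(J')\le\ell^{\mathcal O(1/\varepsilon)}R$. It contains a set $O'$ with $f(O')\le f(O)$ and $r(O'\mid X)\ge(1-\varepsilon)r(O\mid X)-3\varepsilon R$. Proposition 3.3, applied to $J'$, gives a set $S$ with
$$r(X\cup S)-f(X\cup S)\ge r(O)-f(O)-10\varepsilon R\ge(1-20\varepsilon)r(O)-f(O).$$
It remains to replace $\varepsilon$ by $\varepsilon/20$. □

## 4. ONE-LEVEL FRACTIONAL LOCATION PROBLEMS

With an initial investment $c>0$ and all clients served, the problem of maximizing the index is
$$\max_{\emptyset\ne S\subseteq J}\ \frac{r(S)}{c+f(S)}.\tag{FFLc}$$
Barros *et al.* (1997) also add an initial investment to the model of Revelle and Laporte (1993). There, service is optional, client $i$ has demand $d_i\ge0$, and site $j$ has a unit expansion cost $e_j\ge0$:
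$$\max\ \frac{\sum_{i,j}c_{ij}x_{ij}}{c+\sum_jf_jy_j+\sum_{i,j}e_jd_ix_{ij}}\tag{FRFLc}$$
$$\text{s.t.}\quad\sum_jx_{ij}\le1,\qquad0\le x_{ij}\le y_j,\qquad y_j\in\{0,1\}.$$
In neither model does one facility suffice. However, an error proportional to revenue, as in Theorem 3.4, becomes a relative error in the ratio.

**Theorem 4.1.** *On $K_h$-minor-free networks, a $(1-\varepsilon)$-optimal solution can be found efficiently for*

*(a) (FFLc) with nonnegative monotone profits;*

*(b) (FRFLc) with $c_{ij}=d_i(\pi_i-a_j-\operatorname{dist}(i,j))$, where the $\pi_i$ are prices, $a_j\ge0$, and some $c_{ij}$ is positive.*

*Proof.* In case (a) put $e_j=0$. For $\lambda>0$, let $r_\lambda$ be the revenue for the profits $(c_{ij}-\lambda e_jd_i)^+$. These are monotone; in case (b), use pendant edges of length $1+a_j+\lambda e_j$.

Let $\lambda_*$ be the optimal index and $O$ the set of open sites in an optimal solution. For $\lambda\le(1-\varepsilon)\lambda_*$ we have $r_\lambda(O)\ge r_{\lambda_*}(O)\ge\lambda_*(c+f(O))$. Theorem 3.4 with fixed costs $\lambda f_j$ therefore gives a set $S$ with
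$$r_\lambda(S)-\lambda f(S)\ge(1-\varepsilon)\lambda_*(c+f(O))-\lambda f(O)\ge\lambda c>0.$$
Thus $S\neq\emptyset$, and the assignment attaining $r_\lambda(S)$ has index at least $\lambda$.

Let $\lambda_0=\max_{i,j}c_{ij}/(c+f_j+e_jd_i)$. One site achieves index at least $\lambda_0$, and each client earns at most $\lambda_0$ times the total investment. Hence $\lambda_0\le\lambda_*\le m\lambda_0$. Trying the values $\lambda=(1-\varepsilon)(1+\varepsilon)^t\lambda_0$ up to $m\lambda_0$ gives index at least $(1-2\varepsilon)\lambda_*$. Now halve $\varepsilon$. □

The index is of interest mainly when capital is scarce. If the available capital $\beta$ is known, the problem becomes
$$\max\{r(S):S\subseteq J,\ f(S)\le\beta\}.\tag{BL}$$
We first treat small sites. As in Jain and Vazirani (2001), we combine two solutions of the parametric problem.

**Lemma 4.2.** *Under the assumptions of Section 2, suppose that $f_j\le\varepsilon^5\beta$ for all $j$. Then one can efficiently find a feasible solution of (BL) with revenue at least $(1-\mathcal O(\varepsilon))\vartheta(BL)$.*

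*Proof.* Write $\vartheta=\vartheta(BL)$, and assume that $\vartheta>0$ and $f(J)>\beta$. Guess $R\in[\vartheta,2\vartheta]$ as in Theorem 3.4. For $\lambda_t=t\varepsilon R/\beta$ with $0\le t\le1/\varepsilon$, find $S_t$ such that
$$r(S_t)-\lambda_tf(S_t)\ge(1-\varepsilon)\vartheta-\lambda_t\beta.$$
We take $S_0=J$ and $S_{1/\varepsilon}=\emptyset$, and use Theorem 3.4 in between. Two consecutive sets $S^+,S^-$ satisfy $f(S^+)>\beta\ge f(S^-)$. Choose $\alpha\in[0,1)$ with $\alpha f(S^+)+(1-\alpha)f(S^-)=\beta$. Averaging the two inequalities gives
$$v:=\alpha r(S^+)+(1-\alpha)r(S^-)\ge(1-\varepsilon)\vartheta-\varepsilon R\ge(1-3\varepsilon)\vartheta.$$
We construct a set of revenue at least $v$ and cost at most $(1+\mathcal O(\varepsilon))\beta$.

Suppose that $\alpha\le\varepsilon$. Credit each client's gain over $S^-$ to its best site in $S^+\setminus S^-$, and sort these sites by decreasing gain per unit of cost. Add to $S^-$ the shortest prefix of cost at least $\alpha f(S^+\setminus S^-)$. The revenue is at least $v$, and the cost is at most $\beta+\alpha f(S^-)+\varepsilon^5\beta$.

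Suppose that $\alpha>\varepsilon$, so that $f(S^+\cup S^-)\le2\beta/\varepsilon$. Lemma 2.3(c) with $\rho=\varepsilon^{-4}$ gives a separator $X$ of $D(S^+\cup S^-)$ of cost $\mathcal O(\varepsilon)\beta$, whose blocks cost at most $\varepsilon\beta$ each. Open $X$. In each block choose a convex combination of the parts of $S^+$ and $S^-$, maximizing revenue subject to a total cost of at most $\beta$ in the blocks. By Lemma 2.2(a) this is a linear program, and the constant weight $\alpha$ gives total revenue at least $v$. An optimal vertex has at most one fractional block, which we open entirely.

Finally, credit each client to its best open site, sort the sites by decreasing revenue per unit of cost, and keep the longest prefix within the budget. Since all costs are small, this retains a fraction $1-\mathcal O(\varepsilon)$ of the revenue. □

**Theorem 4.3.** *For nonnegative monotone profits on a $K_h$-minor-free network and arbitrary positive fixed costs, one can efficiently find $S$ with $f(S)\le\beta$ and $r(S)\ge(1-\varepsilon)\vartheta(BL)$.*

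*Proof.* Discard the sites costing more than $\beta$. Let $O$ be optimal, with value $\vartheta>0$, and guess $R\in[\vartheta,2\vartheta]$. Credit each client to its best site in $O$. Let $O_1$ consist of the $\varepsilon^{-6}$ sites with the largest credit, or of all of $O$ if it has fewer.

At most $\varepsilon^{-5}$ other sites of $O$ cost more than $\varepsilon^5(\beta-f(O_1))$, and each has credit at most $\varepsilon^6\vartheta$. Remove them, and let $O_2$ be what remains of $O\setminus O_1$. Then $r(O_1\cup O_2)\ge(1-\varepsilon)\vartheta$.

Apply Lemma 3.1 with all sites in one class of scale $\varepsilon^6R$. This is allowed because $r(\{j\})\le R$. The resulting list has $\ell^{\mathcal O(1/\varepsilon)}$ sites. It contains a set $X$ with $|X|\le\varepsilon^{-6}$, $f(X)\le f(O_1)$ and $r(X\cup O_2)\ge(1-8\varepsilon)\vartheta$.

Try all $\ell^{\mathcal O(1/\varepsilon^7)}\le2^\ell$ candidates for $X$ that fit the budget. For each, apply Lemma 4.2 to the revenue $r(\cdot\mid X)$, the budget $\beta-f(X)$, and the sites costing at most $\varepsilon^5(\beta-f(X))$. For the right $X$ the set $O_2$ is feasible in this problem, so the total revenue is at least $(1-\mathcal O(\varepsilon))\vartheta$. Rescale $\varepsilon$. □

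The following result marks the limits of these theorems and separates the two criteria.

**Proposition 4.4.** *The following statements hold already for monotone profits in $\{0,1\}$.*

*(a) Unless P = NP, (FFLc) has no fully polynomial approximation scheme on planar networks, and no polynomial time approximation scheme on general networks.*

*(b) Unless FPT = W[1], maximizing the net profit $r(S)-f(S)$ has no efficient approximation scheme on planar networks.*

*Proof.* (a) Take a connected graph with $p$ vertices, maximum degree 3 and independence number $\alpha$. Make each vertex a site of cost 5. Subdivide each edge by a client, and place $3-\deg(j)$ further clients at vertex $j$. With unit lengths, let $c_{ij}=1$ if $\operatorname{dist}(i,j)\le1$, and $c_{ij}=0$ otherwise. Then $r(S)=3|S|-e(S)$, where $e(S)$ counts the original edges inside $S$.

For $c=k$, the index of $S$ is at least $1/2$ exactly when $|S|-2e(S)\ge k$. The maximum of $|S|-2e(S)$ is $\alpha$, and deciding whether $\alpha\ge k$ is NP-hard for planar graphs of maximum degree 3 (Garey and Johnson, 1977). All numbers are polynomially bounded, which proves the first claim.

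For $c=\alpha\ge p/4$, a $(1-\varepsilon)$-optimal set has $|S|-2e(S)\ge(1-21\varepsilon)\alpha$, and so yields an independent set at least that large. Trying all values of $c$ would give an approximation scheme for independent sets in graphs of maximum degree 3, a problem that is APX-hard (Alimonti and Kann, 2000).

(b) It is W[1]-hard to decide whether a given family of unit disks has $k$ pairwise disjoint members (Marx, 2005). Place a site and two clients at each centre, and a client midway between the centres of each intersecting pair. Let $c_{ij}=1$ exactly when client $i$ lies in disk $j$, and put $f_j=r(\{j\})-1$. As explained in Section 2, these profits are monotone on a planar network. If $n_i(S)$ disks of $S$ contain client $i$, then
$$r(S)-f(S)=|S|-\sum_i(n_i(S)-1)^+.\tag{9}$$
Deleting at most $\sum_i(n_i(S)-1)^+$ disks makes $S$ pairwise disjoint. So the maximum of (9) is the largest number of disjoint disks. An efficient scheme with $\varepsilon=1/(k+1)$ would decide the question in fixed-parameter time. □

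## 5. TWO-LEVEL FRACTIONAL LOCATION PROBLEMS

In the two-echelon model, serving client $i$ from facility $j$ through depot $k$ earns $c_{ijk}\ge0$. Facility $j$ costs $f_j>0$, and operating it with depot $k$ costs $F_{jk}>0$. A plan is a nonempty set $T$ of operating pairs. Writing $J(T)$ for the facilities that occur in $T$, the problem is
$$\max_{T\neq\emptyset}\ \frac{\sum_{i\in I}\max_{(j,k)\in T}c_{ijk}}{\sum_{j\in J(T)}f_j+\sum_{(j,k)\in T}F_{jk}}.\tag{F2EL}$$

**Theorem 5.1.** *Suppose that, for each facility $j$, the profits $c_{ijk}\ge 0$ are monotone on a given $K_h$-minor-free network, with the depots as sites. Then a $(1-\varepsilon)$-optimal solution of (F2EL) can be found efficiently.*

*Proof.* The revenue of a plan is at most the sum of the revenues of its facilities taken separately, each with its own depots. Its cost equals the sum of their costs. Hence some optimal plan uses one facility; this is Proposition 4.2 of Barros *et al.* (1997). For a fixed facility $j$, the problem is (FFLc) with fixed costs $F_{jk}$ and initial investment $f_j$. Apply Theorem 4.1(a) for each $j$ and keep the best plan. □

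The hypothesis holds, for example, when $c_{ijk}=\varphi_{ij}(\operatorname{dist}(i,k)+a_{jk})$ on a planar delivery network, with $\varphi_{ij}$ nonnegative and nonincreasing. The costs $a_{jk}\ge0$ of shipping from facilities to depots may be arbitrary.

At two levels the gap between the criteria is wider than in Proposition 4.4. With a single depot, every nonnegative profit matrix satisfies the hypothesis of Theorem 5.1. Given any graph, take a facility and two private clients for each vertex, and a client for each edge, with profit 1 for incidence and 0 otherwise. Let $f_j+F_{j1}$ be one less than the number of clients incident with $j$. As in (9), the maximum net profit is the independence number, and every plan yields an independent set at least as large as its net profit. By Zuckerman (2007), the net profit is therefore NP-hard to approximate within $p^{1-\delta}$ for every $\delta>0$, on a class of instances for which the index has an efficient approximation scheme.
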